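\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Sz}{\mathsf{ShEx}_0}
\newcommand{\So}{\mathsf{ShEx}_{\vee}}
\newcommand{\Sa}{\mathsf{ShEx}_{\wedge\vee}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Typesets}{\mathit{Typesets}}
\newcommand{\Bags}{\mathit{Bags}}
\newcommand{\Can}{\mathit{Can}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\mino}{\mathsf{minoccur}}
\newcommand{\maxo}{\mathsf{maxoccur}}
\newcommand{\dnf}{\mathsf{dnf}}
\newcommand{\dis}{\mathsf{dis}}
\newcommand{\recover}{\mathsf{recover}}
\newcommand{\dbl}{\mathord{:}}
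\newcommand{\at}[2]{\mathtt{#1}\dbl\mathsf{#2}}

\title{Inference of Shape Expression Schemas with Disjunction\\
and Counting from Typed Graphs of Near-Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inference of a Shape Expression Schema (ShEx) from an RDF graph
whose nodes carry their types. Groz, Lemay, Staworko, and Wieczorek showed
that, over a fixed vocabulary, shape graphs ($\Sz$) are learnable from such
graphs in polynomial time. We extend their theorem to schemas with disjunctions
and conjunctions of atoms, repeated atoms, and counting intervals, given a bound
on the number of optional edges. Our characteristic graphs have size
$\tau\cdot\mathrm{poly}$, where $\tau$ is the number of sets of types that nodes
can have. We prove that every learner needs $\tau-1$ nodes in the worst case,
already for $\Sz$. For disjunctive schemas with a catch-all type we remove the
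bound on optional edges and the factor $\tau$: polynomially many example
neighborhoods suffice. Our algorithms stay polynomial when the vocabulary is
part of the input, provided that on uninformative inputs they only have to
validate the given typing. For $\Sz$ this proviso is necessary unless
$\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}
Many RDF graphs are published without a schema, although their nodes often
carry type annotations. Recovering the definitions behind these annotations is
the problem of \emph{schema inference from typed graphs}. In Shape Expression
Schemas~\cite{SBL15}, the definition of a type constrains the outgoing edges of
a node and the types of their targets. Consider the following schema for code
review.
\begin{align*}
\mathsf{Patch}&\to(\at{ack}{Dev})^{[2;3]},\
  (\at{ack}{Admin}\vee\at{waiver}{Admin})^{1},\ (\at{needs}{Patch})^{*}\\
\mathsf{Dev}&\to(\at{key}{Str})^{1},\ (\at{role}{Str})^{?}\\
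\mathsf{Admin}&\to(\at{key}{Str})^{?},\ (\at{role}{Str})^{1}
  \qquad\qquad \mathsf{Str}\to\varepsilon
\end{align*}
A patch has two or three acknowledgements by developers, one further
acknowledgement or waiver by an administrator, and any number of dependencies.
A person may be both a developer and an administrator. So even a fully typed
graph does not show which part of a definition an edge is meant to satisfy.

Groz, Lemay, Staworko, and Wieczorek~\cite{GLSW21} studied this problem in the
framework of grammatical inference~\cite{Gold78}. A learner must return a schema
that fits its input, and it must identify the goal schema whenever the input
contains a \emph{characteristic graph}. Their main theorem
\cite[Theorem~6.1]{GLSW21} states that the class $\Sz$ of shape graphs is
learnable from typed graphs in polynomial time. Shape graphs have no
disjunction, no repeated atoms, and no intervals such as $[2;3]$, so they
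exclude the definition of $\mathsf{Patch}$. The sets of labels and types are
fixed in~\cite{GLSW21}, which makes the class finite. The characteristic graphs
there contain examples for all \emph{typesets}, the sets of types that a node
can have, and for certain pairs of typesets. They may be exponentially large.

In this paper we enlarge the learnable class and determine how much data is
needed. We allow arbitrary positive Boolean combinations of atoms, with
arbitrary intervals, subject to a bound $d$ on the total width of the finite
intervals in a definition. The resulting class is infinite even over a fixed
vocabulary. Our main result, Theorem~\ref{thm:main}, shows that it is learnable
in polynomial time in exactly the sense of~\cite{GLSW21}, with characteristic
graphs of size
\[
O\bigl(\tau\cdot|\Sigma|\cdot w\,(w+d)\bigr).
\]
Here $\tau$ is the number of typesets, $\Sigma$ is the set of labels, and $w$ is
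at most the size of the schema with numbers written in unary. The same holds for
$\Sz$, with shape graphs as outputs. The running time remains polynomial when
labels and types are part of the input, if on uninformative inputs we require
only that the output validate the given typing.

We then show that these bounds and restrictions cannot be avoided
(Theorems~\ref{thm:lower} and~\ref{thm:np}). Every learner for $\Sz$ needs
$\tau-1$ nodes on a family of schemas with exponentially many typesets. Without
the bound $d$ no learner exists. Choice between groups of edges, or repetition
of groups, forces exponential data even when $\tau=2$. Reproducing the input
typing exactly with a shape graph is NP-hard when the vocabulary varies.

The first two obstacles disappear for disjunctive schemas that give every node
some type, for instance through a catch-all type like \texttt{rdfs:Resource}.
For these we give a second learner (Theorem~\ref{thm:total}). It accepts
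arbitrary intervals and needs only polynomially many example neighborhoods,
however many typesets there are.

Our approach treats a definition as a multiset of sets of edge kinds. The least
and greatest numbers of edges seen at nodes of a type are counting functions of
this multiset, and a procedure of Chakrabarty and Huang~\cite{CH12} inverts such
functions from few values. Two further results deal with recursion. One builds a
small graph that realizes all typesets. The other shows that definitions which
are correct locally yield an equivalent schema.

Sections~\ref{sec:basics} and~\ref{sec:framework} introduce schemas and the
learning framework. Section~\ref{sec:typed} develops the tools for typed graphs,
and Section~\ref{sec:canon} derives canonical forms. Sections~\ref{sec:infer}
and~\ref{sec:total} contain the two learners, and Section~\ref{sec:limits} the
lower bounds. Related work is discussed in Section~\ref{sec:related} and open
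questions in Section~\ref{sec:concl}.

\section{Basic notions}\label{sec:basics}
Let $\Sigma$ and $\Gamma$ be finite, nonempty, linearly ordered sets of labels
and types. Objects built from them are ordered lexicographically.

\paragraph{Graphs and bags.}
A \emph{graph} $G$ has a finite set $N_G$ of nodes and a set
$E_G\subseteq N_G\times\Sigma\times N_G$ of edges. Its size is
$|G|=|N_G|+|E_G|$. A \emph{letter} is a pair $(a,T)\in\Sigma\times2^\Gamma$; it
describes an $a$-edge whose target has the set of types $T$. A \emph{bag} is a
finite multiset of letters. We write $|x|$ for the size of a bag $x$, and $x(Y)$
for the number of its elements that lie in a set $Y$. The bag is \emph{over} $Y$
if $x(Y)=|x|$.

\paragraph{Definitions and schemas.}
An \emph{atom} $a\dbl t$ holds for the letter $(b,T)$ if $b=a$ and $t\in T$. A
\emph{guard} is built from atoms and the empty disjunction $\bot$ using $\wedge$
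and $\vee$. Guards are monotone in $T$, and no guard holds for $(b,\emptyset)$.

A \emph{definition} is a list $\gamma_1^{I_1},\dots,\gamma_k^{I_k}$ of guards
with intervals $I_i=[\ell_i;u_i]$, where $u_i$ may be $\infty$. It
\emph{accepts} a bag if each element can be assigned to one position $i$ whose
guard holds for it, so that the number of elements assigned to each position $i$
lies in $I_i$. The empty list is written $\varepsilon$. The \emph{basic}
intervals $0$, $1$, $?$, $+$, $*$ are $[0;0]$, $[1;1]$, $[0;1]$, $[1;\infty]$,
$[0;\infty]$.

We may replace $\gamma^{[\ell;u]}$ by $\ell$ copies of $\gamma^1$, followed by
$u-\ell$ copies of $\gamma^?$ if $u$ is finite and by $\gamma^*$ otherwise.
Starred guards may be merged by $\vee$. We therefore assume that every
definition has the form
\begin{equation}\label{eq:nf}
D=\varphi_1^1,\dots,\varphi_p^1,\ \psi_1^?,\dots,\psi_q^?,\ \chi^*,
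\end{equation}
with $p$ \emph{mandatory} guards, $q$ \emph{optional} guards, and one
\emph{starred} guard, possibly $\bot$. We call $q$ the \emph{slack} of $D$ and
put $\|D\|=p+q+1$. Intervals $[\ell;\ell]$ and $[\ell;\infty]$ contribute no
slack. Acceptance is a bipartite flow problem with lower bounds, so it is
decidable in polynomial time.

\begin{definition}[Schema]
A \emph{schema} $S$ assigns a definition $S(t)$ to every $t\in\Gamma$. Its
\emph{weight} is $w=\sum_t\|S(t)\|$. We consider three classes.
\begin{itemize}
\item $\Sa$ contains all schemas.
\item $\So$ contains those in which every guard is a disjunction of atoms and no
  mandatory guard is the empty disjunction.
\item $\Sz$, the class of \emph{shape graphs}, contains those in which every
  definition is obtained by giving each atom one basic interval.
\end{itemize}
A superscript $d$ restricts a class to definitions of slack at most $d$. Thus
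$\Sz\subseteq\So^d\subseteq\Sa^d$ for $d\ge|\Sigma||\Gamma|$.
\end{definition}

\paragraph{Typings.}
We use the standard maximal-typing semantics of recursion~\cite{SBL15}. A
\emph{typing} of $G$ is a map $\rho:N_G\to2^\Gamma$. The \emph{signature}
$\sig_\rho(n)$ of a node $n$ is the bag with one letter $(a,\rho(m))$ for each
edge $(n,a,m)$. Put
\[
\delta_S(x)=\{t\in\Gamma\mid S(t)\text{ accepts }x\},\qquad
\Phi_S(\rho)(n)=\delta_S(\sig_\rho(n)).
\]
The operator $\Phi_S$ is monotone for pointwise inclusion. A typing $\rho$ is
\emph{valid} for $S$ if $\rho\subseteq\Phi_S(\rho)$. The \emph{maximal typing}
is the greatest fixed point of $\Phi_S$, and it contains every valid typing. It
equals $\Phi_S^j(\top)$ for all $j\ge|N_G||\Gamma|$, where $\top(n)=\Gamma$.
Hence it is computable in polynomial time, and its value at $n$ depends only on
the part of $G$ reachable from $n$.

\begin{definition}[Typed graph]
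A \emph{typed graph} is a graph with a typing that gives every node at least one
type. The language $L(S)$ consists of the typed graphs whose typing is the
maximal typing for $S$. We write $S\equiv S'$ if $L(S)=L(S')$.
\end{definition}
Graphs are taken up to renaming of nodes. The language $L(S)$ is closed under
disjoint union $\uplus$.

\section{Learning framework}\label{sec:framework}
A \emph{learner} maps typed graphs to schemas.

\begin{definition}
Let $\cC$ be a class of schemas. A learner is
\begin{description}
\item[sound] for $\cC$ if, on every input $G\in\bigcup_{S\in\cC}L(S)$, it
  returns a schema $S'$ with $G\in L(S')$;
\item[weakly sound] if, on every typed graph $G$, it returns a schema for which
  the typing of $G$ is valid;
\item[complete] for $\cC$ if every $S\in\cC$ has a \emph{characteristic graph}:
  a graph $G_S\in L(S)$ such that the output on $G_S\uplus G'$ is equivalent to
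  $S$ for every $G'\in L(S)$.
\end{description}
\end{definition}
Soundness and completeness are the conditions of \cite[Definition~3.1]{GLSW21},
where $\Sigma$ and $\Gamma$ are fixed. Under weak soundness every node satisfies
all its declared types, but it may satisfy others as well. For a complete
learner the difference matters only on inputs that do not extend a
characteristic graph.

\section{Typed graphs}\label{sec:typed}
Fix a schema $S$ of weight $w$. Let $\Typesets(S)$ be the collection of all sets
of types carried by nodes of graphs in $L(S)$, and put
\[
\tau=|\Typesets(S)|,\qquad X_S=\Sigma\times\Typesets(S).
\]

\paragraph{Realizing signatures and typesets.}
To \emph{attach} a node to a graph is to add a new node together with edges from
it to old nodes.

\begin{lemma}\label{lem:attach}
Attaching a node does not change the maximal typing of the old nodes. The new
node receives $\delta_S(x)$, where $x$ is its signature. Consequently, every bag
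$x$ over $X_S$ with $\delta_S(x)\ne\emptyset$ is a signature in some graph of
$L(S)$, and $\delta_S(x)\in\Typesets(S)$.
\end{lemma}
\begin{proof}
The new node is not reachable from the old ones, and the maximal typing is a
fixed point. For the consequence, take for each element $(a,T)$ of $x$ a
separate graph of $L(S)$ with a node of typeset $T$, and attach a node with
signature $x$ to their union.
\end{proof}

\begin{lemma}\label{lem:inhabited}
If $S\in\So$, then every type belongs to some typeset.
\end{lemma}
\begin{proof}
Take nodes $(t,i)$ for $t\in\Gamma$ and $1\le i\le w$. For the $j$-th mandatory
guard of $S(t)$ pick one of its atoms $a\dbl s$, and add an $a$-edge from every
$(t,i)$ to $(s,j)$. The typing $(t,i)\mapsto\{t\}$ is valid, so the maximal
typing contains it.
\end{proof}

\begin{lemma}\label{lem:small}
For all definitions $D_1,\dots,D_k$, every bag $x$ has a subbag $x'$ with
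$|x'|\le\sum_i\|D_i\|$ that is accepted by exactly the same $D_i$ as $x$.
\end{lemma}
\begin{proof}
For each $D=D_i$, written as in~\eqref{eq:nf}, we mark at most $\|D\|$ elements
of $x$. If $D$ accepts $x$, fix an accepting assignment and mark the elements
sent to mandatory guards. If $D$ rejects $x$, mark $\|D\|$ elements for which
$\chi$ fails, or all such elements if there are fewer. Let $x'$ consist of the
elements marked for some $D_i$.

If $D$ accepts $x$, the assignment restricts to an accepting assignment of $x'$.
Suppose that $D$ rejects $x$. If $x'$ has $p+q+1$ elements for which $\chi$
fails, then $D$ rejects $x'$. Otherwise $\chi$ holds for all elements of $x$
outside $x'$, so an accepting assignment of $x'$ would extend to $x$.
\end{proof}

We next realize all typesets in one small graph. It is not enough to merge nodes
with equal typesets, because merging can create cycles and thereby add types. We
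show that every typeset lost in this way can be restored by attaching nodes.

\begin{proposition}\label{prop:model}
For every $k\ge w$ there is a graph in $L(S)$ of size at most $2\tau k(w+1)$ in
which every typeset is carried by at least $k$ nodes.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:small}, each typeset $T$ equals $\delta_S(x_T)$ for a bag
$x_T$ over $X_S$ with $|x_T|\le w$. Take nodes $(T,i)$ for $T\in\Typesets(S)$
and $1\le i\le k$. If the $j$-th element of $x_T$ is $(a,T')$, add an $a$-edge
from every $(T,i)$ to $(T',j)$. The typing $(T,i)\mapsto T$ is valid, so the
maximal typing gives $(T,i)$ a set $\widehat T\supseteq T$. This set does not
depend on $i$, since the outgoing edges do not. We have obtained a graph of
$L(S)$ in which every typeset that occurs does so at least $k$ times.

Let $R$ be the set of typesets that occur in the current graph. As long as some
bag $x$ over $\Sigma\times R$ has $\delta_S(x)\notin R\cup\{\emptyset\}$, choose
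one with $|x|\le w$ by Lemma~\ref{lem:small}, and attach $k$ nodes with
signature $x$. There are enough distinct targets because $k\ge w$. Each step
enlarges $R$, so there are at most $\tau$ steps. The final graph has at most
$2\tau k$ nodes, each with at most $w$ outgoing edges, and
\begin{equation}\label{eq:closed}
\delta_S(x)\in R\cup\{\emptyset\}\quad\text{for every bag $x$ over }\Sigma\times R.
\end{equation}

It remains to show that $R=\Typesets(S)$. Take any $G\in L(S)$, with typing
$\rho$. Define typings of $G$ by $\rho_0(n)=\widehat{\rho(n)}$ and
$\rho_{j+1}=\Phi_S(\rho_j)$. From $\rho\subseteq\rho_0\subseteq\top$ and
monotonicity we get
\[
\rho\subseteq\rho_j\subseteq\Phi_S^j(\top)\quad\text{for all }j.
\]
In particular no $\rho_j(n)$ is empty. The values of $\rho_0$ lie in $R$, so by
\eqref{eq:closed} and induction the values of every $\rho_j$ do. For large $j$
the displayed inclusions give $\rho_j=\rho$.
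\end{proof}

\paragraph{From local agreement to equivalence.}
A learner sees only bags over $X_S$, whereas the iteration that defines the
maximal typing starts from $\top$ and uses other letters too. The next
proposition closes this gap.

\begin{proposition}\label{prop:global}
Suppose that $\delta_S(x)=\delta_{S'}(x)$ for all bags $x$ over $X_S$, and that
either
\begin{enumerate}
\item[(a)] $\delta_{S'}(x)\subseteq\delta_S(x)$ for all bags $x$, or
\item[(b)] $S,S'\in\So$.
\end{enumerate}
Then $S\equiv S'$.
\end{proposition}
\begin{proof}
Let $\rho$ and $\rho'$ be the maximal typings of an arbitrary graph for $S$ and
$S'$. We show that $\rho=\rho'$.

No guard holds for a letter $(a,\emptyset)$, so the set of nodes with
$\rho(n)\ne\emptyset$ is closed under successors. It induces a graph of $L(S)$,
and the signatures of its nodes are over $X_S$. Thus $\rho$ is valid for $S'$,
and $\rho\subseteq\rho'$.

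In case (a), $\rho'$ is valid for $S$, so $\rho'\subseteq\rho$. In case (b) we
prove the following by induction on $j$: for every node $n$ and every
$t\in\rho'(n)$ there is $T\in\Typesets(S)$ with
\[
t\in T\subseteq\Phi_S^j(\top)(n).
\]
For large $j$ this gives $\rho'\subseteq\rho$. The case $j=0$ is
Lemma~\ref{lem:inhabited}.

For the inductive step, take an assignment by which $S'(t)$ accepts
$\sig_{\rho'}(n)$. The guard that receives an edge $e=(n,a,m)$ is a disjunction,
so it contains an atom $a\dbl s_e$ with $s_e\in\rho'(m)$. Let $T_e$ be the
typeset given by the induction hypothesis for $m$ and $s_e$. Let $x$ be the bag
of the letters $(a,T_e)$, one for each outgoing edge $e$ of $n$. This bag is over
$X_S$, and the same assignment shows that $t\in\delta_{S'}(x)=\delta_S(x)$. The
set $T=\delta_S(x)$ is a typeset by Lemma~\ref{lem:attach}, and
$T\subseteq\Phi_S^{j+1}(\top)(n)$ by monotonicity.
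\end{proof}

\paragraph{Profiles and occurrences.}
Let $D$ be as in~\eqref{eq:nf}, and let $Z$ be a set of letters $(a,T)$ with
$T\neq\emptyset$. We write $\Bags_Z(D)$ for the set of bags over $Z$ accepted by
$D$. For a guard $\gamma$ we write $[\gamma]_Z$, or just $[\gamma]$, for the set
of letters of $Z$ for which $\gamma$ holds.

\begin{definition}[Profile]
Suppose that $\Bags_Z(D)\ne\emptyset$. The \emph{profile} of $D$ over $Z$ is the
triple $(\cA,\cB,F)$, where $F=[\chi]$, $\cA$ is the multiset of the sets
$[\varphi_i]$, and $\cB$ is the multiset of those sets $[\psi_j]\setminus F$
that are nonempty.
\end{definition}
All members of $\cA$ are nonempty. The profile determines $\Bags_Z(D)$: an
accepted bag consists of one letter from each member of $\cA$, at most one
letter from each member of $\cB$, and any number of letters from $F$.

For $Y\subseteq Z$, let $\mino(Y)$ and $\maxo(Y)$ be the infimum and the
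supremum of $x(Y)$ over $x\in\Bags_Z(D)$.

\begin{example}\label{ex:run}
The schema of the introduction has five typesets. The letters that can occur at
a patch are
\begin{align*}
z_1&=(\mathtt{ack},\{\mathsf{Dev}\}),&
z_2&=(\mathtt{ack},\{\mathsf{Dev},\mathsf{Admin}\}),&
z_3&=(\mathtt{ack},\{\mathsf{Admin}\}),\\
z_4&=(\mathtt{waiver},\{\mathsf{Admin}\}),&
z_5&=(\mathtt{waiver},\{\mathsf{Dev},\mathsf{Admin}\}),&
z_6&=(\mathtt{needs},\{\mathsf{Patch}\}).
\end{align*}
In the profile of $\mathsf{Patch}$, the multiset $\cA$ contains $\{z_1,z_2\}$
twice and $\{z_2,z_3,z_4,z_5\}$ once, $\cB$ contains $\{z_1,z_2\}$ once, and
$F=\{z_6\}$. We have $\mino(\{z_1,z_2\})=2$ and $\maxo(\{z_2\})=4$.
\end{example}

\begin{proposition}\label{prop:occur}
For every $Y\subseteq Z$, counting with multiplicity,
\begin{align*}
\mino(Y)&=\#\{A\in\cA\mid A\subseteq Y\},\\
\maxo(Y)&=\begin{cases}
\#\{C\in\cA\uplus\cB\mid C\cap Y\ne\emptyset\}&\text{if }Y\cap F=\emptyset,\\
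\infty&\text{otherwise.}\end{cases}
\end{align*}
Each finite value is attained by an accepted bag of size at most $p+q$.
\end{proposition}
\begin{proof}
Each $A\subseteq Y$ contributes a letter of $Y$ to every accepted bag. To attain
this bound, choose a letter outside $Y$ from every other member of $\cA$, and
add nothing else. If $Y\cap F=\emptyset$, a letter of $Y$ can only come from a
member of $\cA\uplus\cB$ that meets $Y$, and each of these supplies at most one.
They can all do so at once, without using $F$. If $Y$ meets $F$, a letter of
$Y\cap F$ can be repeated at will.
\end{proof}

The algorithm of~\cite{GLSW21} consults maximal occurrences of single typesets
and of pairs. Here larger sets are needed.

\begin{example}
Let $\alpha,\beta,\gamma$ be atoms that each hold for a different one of three
letters. The definitions
\[
(\alpha\vee\beta\vee\gamma)^?,\ \alpha^?,\ \beta^?,\ \gamma^?
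\qquad\text{and}\qquad
(\alpha\vee\beta)^?,\ (\beta\vee\gamma)^?,\ (\alpha\vee\gamma)^?
\]
both have $\mino=0$ everywhere, $\maxo=2$ on single letters, and $\maxo=3$ on
pairs. Only the first accepts a bag of size $4$.
\end{example}

Few sets suffice if they are chosen adaptively. The next lemma is the
reconstruction procedure of Chakrabarty and Huang \cite[Theorem~2.2]{CH12} in
complemented form. We include a proof because we also run the procedure on
incorrect values.

\begin{lemma}\label{lem:CH}
Let $\cM$ be a multiset of $m$ subsets of $Z$, and let
$g(Y)=\#\{M\in\cM\mid M\subseteq Y\}$. A deterministic procedure finds $\cM$
from at most $1+m|Z|$ values of $g$. On an arbitrary integer-valued $g$ it
stops, possibly with failure, after a number of operations polynomial in $|Z|$
and $|g(Z)|$.
\end{lemma}
\begin{proof}
List $Z$ as $z_1,z_2,\dots$ and put $Z_j=\{z_1,\dots,z_j\}$. Let $\mu_j(P)$ be
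the number of $M\in\cM$ with $M\cap Z_j=P$. Then $\mu_0(\emptyset)=g(Z)$, and
for $P\subseteq Z_{j-1}$ we have
\[
\sum_{P'\subseteq P}\mu_j(P')=g\bigl(P\cup(Z\setminus Z_j)\bigr),\qquad
\mu_j(P)+\mu_j(P\cup\{z_j\})=\mu_{j-1}(P).
\]
If $\mu_{j-1}(P)=0$, both terms on the left of the second equation vanish. There
are at most $m$ other sets $P$, and we process them by increasing cardinality.
The first equation gives $\mu_j(P)$ from one value of $g$, and the second gives
$\mu_j(P\cup\{z_j\})$. The function $\mu_{|Z|}$ describes $\cM$.

On arbitrary $g$, the procedure fails as soon as a computed number is negative.
Until then the numbers at each level are nonnegative integers with sum $g(Z)$,
so at most $g(Z)$ of them are nonzero.
\end{proof}

We obtain a procedure $\recover$ that computes the profile from $Z$, $F$, and
access to $\mino$ and $\maxo$. It first finds $\cA$ by applying
Lemma~\ref{lem:CH} to $g=\mino$. Put $Z'=Z\setminus F$, and for $Y\subseteq Z'$
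put
\[
h(Y)=\maxo(Y)-\#\{A\in\cA\mid A\cap Y\ne\emptyset\}.
\]
By Proposition~\ref{prop:occur}, $h(Y)$ counts the members of $\cB$ that meet
$Y$. Hence $h(Z')-h(Z'\setminus Y)$ counts those contained in $Y$, and a second
application of Lemma~\ref{lem:CH}, on $Z'$, finds $\cB$. In total $\recover$
requests at most $3+(p+q)|Z|$ values. All of them are finite, and the first is
$\mino(Z)=p$.

\section{Canonization of schemas}\label{sec:canon}
Many definitions share a profile. We choose one in each class, in a way that
depends only on $Z$ and the profile $(\cA,\cB,F)$. For $Y\subseteq Z$ put
\[
\dnf(Y)=\bigvee_{(a,T)\in Y}\ \bigwedge_{t\in T}a\dbl t,\qquad
\dis(Y)=\bigvee\{\alpha\mid\alpha\text{ is an atom and }[\alpha]\subseteq Y\}.
\]

\begin{definition}[Canonical definition]\label{def:can}
Members of $\cA$ and $\cB$ are taken in lexicographic order and with
multiplicity.
\begin{description}
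\item[For $\Sa$,] take the mandatory guards $\dnf(A)$ for $A\in\cA$, the
  optional guards $\dnf(B)$ for $B\in\cB$, and the starred guard $\dnf(F)$.
\item[For $\So$,] take the mandatory guards $\dis(A)$ for $A\in\cA$, the
  optional guards $\dis(B\cup F)$ for $B\in\cB$, and the starred guard
  $\dis(F)$.
\item[For $\Sz$,] take for each $A\in\cA$ the least atom $\alpha$ not yet taken
  with $[\alpha]=A$, and make it mandatory. Then take for each $B\in\cB$ the
  least atom $\alpha$ not yet taken with $[\alpha]\setminus F=B$, and make it
  optional. The starred guard is $\dis(F)$.
\end{description}
\end{definition}

\begin{example}[continuing Example~\ref{ex:run}]
For $\So$, the canonical definition of $\mathsf{Patch}$ has the original
mandatory and starred guards. Its optional guard is
$\at{ack}{Dev}\vee\at{needs}{Patch}$. The extra atom is harmless because it is
also starred.
\end{example}

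\begin{lemma}\label{lem:can}
Let $D$ be a definition of one of the three classes, with
$\Bags_Z(D)\ne\emptyset$. The canonical definition $D'$ built from its profile
exists, belongs to the same class, has no more slack than $D$, and has the same
profile over $Z$. For $\Sa$, moreover, every bag accepted by $D'$, over any
letters, is accepted by $D$.
\end{lemma}
\begin{proof}
In all cases the slack of $D'$ is $|\cB|\le q$.

\emph{The class $\Sa$.} We always have $Y\subseteq[\dnf(Y)]$. If
$Y\subseteq[\gamma]$, then $\dnf(Y)$ implies $\gamma$ on all letters, by
monotonicity. Hence $[\dnf(A)]=A$, $[\dnf(F)]=F$, and
$[\dnf(B)]\setminus F=B$. Each guard of $D'$ implies the guard of $D$ from which
it arose, and only optional guards are dropped. So an accepting assignment for
$D'$ is also one for $D$.

\emph{The class $\So$.} If $\gamma$ is a disjunction of atoms and
$[\gamma]\subseteq Y$, then every atom of $\gamma$ occurs in $\dis(Y)$. Thus
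$[\gamma]\subseteq[\dis(Y)]\subseteq Y$. This gives $[\dis(A)]=A\neq\emptyset$,
$[\dis(F)]=F$, and $[\dis(B\cup F)]\setminus F=B$.

\emph{The class $\Sz$.} Again $[\dis(F)]=F$. The mandatory atoms of $D$ are
distinct, so there are enough atoms for $\cA$. For $B\in\cB$ let $K_B$ be the
set of atoms with $[\alpha]\setminus F=B$. Different sets $B$ give disjoint sets
$K_B$. In both $D$ and $D'$, exactly $\#\{A\in\cA\mid A\setminus F=B\}$ atoms of
$K_B$ are mandatory. In $D$, each copy of $B$ comes from a further atom of
$K_B$, so there are enough atoms for $\cB$. Since $B\ne\emptyset$, no atom of
$K_B$ occurs in $\dis(F)$. Thus every atom has a basic interval in $D'$, which
is $+$ when the atom is both mandatory and starred. The profile is preserved by
construction.
\end{proof}

From now on, $\cC$ is one of $\Sz$, $\So^d$, and $\Sa^d$. For $S\in\cC$, let
$\Can(S)$ give each type $t$ the canonical definition for $\cC$ built from the
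profile of $S(t)$ over $X_S$. If $\Bags_{X_S}(S(t))=\emptyset$, it gives $t$ the
definition $\bot^1$. By Lemma~\ref{lem:inhabited} this happens only for
$\cC=\Sa^d$.

\begin{theorem}\label{thm:can}
For all $S,S'\in\cC$ we have $\Can(S)\in\cC$ and $\Can(S)\equiv S$. Moreover,
$S\equiv S'$ if and only if $\Can(S)=\Can(S')$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:can}, $\Can(S)$ belongs to $\cC$ and agrees with $S$ on all
bags over $X_S$. Proposition~\ref{prop:global} gives $\Can(S)\equiv S$, by (a)
for $\Sa^d$ and by (b) for the other classes. Hence schemas with equal canonical
forms are equivalent.

Conversely, $L(S)$ determines $X_S$. It also determines $\Bags_{X_S}(S(t))$,
which by Lemma~\ref{lem:attach} is the set of signatures of nodes of type $t$ in
graphs of $L(S)$. When this set is nonempty, it determines $\mino$, $\maxo$, and
$F=\{z\mid\maxo(\{z\})=\infty\}$. Through $\recover$ it determines the profile.
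\end{proof}

\section{Inference of schemas}\label{sec:infer}
We now describe the learner for $\cC$. When $\cC=\Sz$ we put
$d=|\Sigma||\Gamma|$. Given a typed graph $G$, let $Z$ be the set of letters
$(a,T)$ such that $a\in\Sigma$ and $T$ is the set of types of some node of $G$.
The learner treats each type $t$ as follows.
\begin{enumerate}
\item It collects the set $W_t$ of signatures of nodes that have type $t$. If
  $W_t$ is empty, it defines $t$ by $\bot^1$ when $\cC=\Sa^d$ and by
  $\varepsilon$ otherwise, and moves to the next type.
\item It answers each request for $\mino(Y)$ or $\maxo(Y)$ in the following
  steps with the minimum or maximum of $x(Y)$ over $x\in W_t$.
\item It sets $F=\{z\in Z\mid\maxo(\{z\})>\mino(Z)+d\}$. \emph{In
  Example~\ref{ex:run}, with $d=1$, a patch with three edges and a patch with
  five $\mathtt{needs}$-edges together yield $F=\{z_6\}$.}
\item It runs $\recover$ and applies Definition~\ref{def:can} to the result.
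\item If step 4 fails, or its result is not allowed in $\cC$, or its result
  rejects a member of $W_t$, it uses the \emph{default definition}, in which
  every atom has the interval $*$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\cC$ be one of $\Sz$, $\So^d$, and $\Sa^d$.
\begin{enumerate}
\item[(i)] The learner returns a schema in $\cC$, is weakly sound, and runs in
  time polynomial in $|G|+|\Sigma|+|\Gamma|+d$.
\item[(ii)] It is complete for $\cC$. Every $S\in\cC$ with $\tau$ typesets and
  weight $w$ has a characteristic graph of size
  $O(\tau\,|\Sigma|\,w\,(w+d))$, and the output on all its extensions in $L(S)$
  is $\Can(S)$.
\item[(iii)] For fixed $\Sigma$, $\Gamma$, and $d$, there is a sound
  polynomial-time learner with outputs in $\cC$ that also satisfies (ii). In
  particular, $\cC$ is learnable from typed graphs in polynomial time in the
  sense of~\cite{GLSW21}.
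\end{enumerate}
\end{theorem}
\begin{proof}
(i) The default definition is allowed in $\cC$. It accepts every signature of a
typed graph, because every node has a type. So the definition returned for $t$
is always allowed in $\cC$ and accepts $W_t$, which is weak soundness. We have
$|Z|\le|\Sigma||G|$, and all numbers supplied in step 2 are at most $|G|$. By
Lemma~\ref{lem:CH}, $\recover$ takes polynomial time and returns $O(|G|)$ sets.
Building the guards and testing acceptance also take polynomial time.

(ii) We may assume $\tau\ge1$, since otherwise $L(S)$ contains only the empty
graph and step 1 returns $\Can(S)$. For each type $t$ that occurs in a typeset,
write $D=S(t)$ as in~\eqref{eq:nf}, and let $(\cA,\cB,F)$ be its profile over
$X_S$. We select the following members of $\Bags_{X_S}(D)$.
\begin{itemize}
\item Run $\recover$ on $X_S$ and $F$ with the true functions $\mino$ and
  $\maxo$. For each requested value, select a bag of size at most $p+q$ that
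  attains it (Proposition~\ref{prop:occur}).
\item For each $z\in F$, select a bag made of one letter from each member of
  $\cA$ and $p+d+1$ further copies of $z$.
\end{itemize}
There are $O(\|D\|\,|X_S|)$ selected bags for $t$, hence $O(w\,|\Sigma|\,\tau)$
in total. Each has size at most $k=2w+d$. Take the graph of
Proposition~\ref{prop:model} for this $k$, and for each selected bag attach a
node with that signature. By Lemma~\ref{lem:attach}, a node attached for $t$
receives the type $t$. The resulting graph $G_S$ therefore belongs to $L(S)$,
and it has the stated size.

Let the input be $G_S\uplus G'$ with $G'\in L(S)$. Then $Z=X_S$. A type that
occurs in no typeset gets $\bot^1$ in step 1, as in $\Can(S)$. For any other
type $t$, the set $W_t$ contains the selected bags and is contained in
$\Bags_{X_S}(D)$. So step 2 gives the true answer to every request made in the
run above. In particular it gives $\mino(Z)=p$.

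A letter outside $F$ occurs at most $p+q\le p+d$ times in an accepted bag. A
letter of $F$ occurs more often than that in a selected bag. Thus step 3 finds
the true set $F$. Since $\recover$ is deterministic, induction on its requests
shows that step 4 repeats the run above and finds the true profile. By
Lemma~\ref{lem:can}, step 5 changes nothing. The output is $\Can(S)$, which is
equivalent to $S$ by Theorem~\ref{thm:can}.

(iii) Run the learner, and return its output $S'$ if $G\in L(S')$. This test
takes polynomial time, and it succeeds on all extensions of characteristic
graphs. If it fails, search for a schema $S''\in\cC$ with $G\in L(S'')$, and
return $S'$ only if there is none.

For $\Sz$ there are constantly many candidates. For the other classes, note that
a definition with more than $|G|$ mandatory guards accepts no signature in $G$
under any typing. Keeping only $|G|+1$ of these guards therefore does not change
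the maximal typing of $G$. Up to logical equivalence there are constantly many
guards, and a definition is determined by how often each one is used in each
role. This leaves polynomially many candidates, each of which is tested in
polynomial time.
\end{proof}

\section{Inference of total schemas}\label{sec:total}
A schema is \emph{total} if, on every graph, its maximal typing gives every node
a type. Any schema becomes total when we add a type
$\mathsf{Any}\to(\bigvee_{a\in\Sigma}a\dbl\mathsf{Any})^*$. For a total schema
$S$, every bag over $X_S$ is a signature in some graph of $L(S)$. An input graph
can therefore show any bag that a type rejects. We use this to avoid listing all
typesets.

The \emph{thickness} $\theta$ of $S$ is the least number such that each typeset
occurs in some graph of $L(S)$ of size at most $\theta$.
Proposition~\ref{prop:model} gives $\theta=O(\tau w^2)$, and
Section~\ref{sec:limits} shows that $\theta$ can be exponentially smaller than
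$\tau$.

Order bags by size, breaking ties lexicographically. Let $W$ be the set of all
signatures in the input, and let $W_t$ be as before. For each type $t$, the
second learner starts with $Z=\emptyset$ and repeats the following round.
\begin{enumerate}
\item Let $V$ be the set of bags in $W_t$ that are over $Z$. If $V=\emptyset$,
  put $D_Z=\bot^1$ and go to step 4.
\item Let $F$ be the set of $z\in Z$ for which there is no $x\in V$ with
  $x+z\in W\setminus W_t$. Here $x+z$ is $x$ with one more copy of $z$.
\item Run $\recover$ on $Z$ and $F$, taking minima and maxima over $V$. Let
  $D_Z$ be the canonical definition for $\So$ built from the result.
\item If the members of $W$ accepted by $D_Z$ are exactly those of $W_t$, define
  $t$ by $D_Z$ and stop. Otherwise take the least misclassified bag of $W$,
  called the \emph{counterexample}, and add its letters to $Z$.
\end{enumerate}
The learner stops with the default definition if $\recover$ fails, if a
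counterexample has no new letter, or if the final definition is not allowed in
$\So$.

\begin{theorem}\label{thm:total}
This learner returns a schema in $\So$, is weakly sound, and runs in time
polynomial in $|G|+|\Sigma|+|\Gamma|$. It is complete for the total schemas of
$\So$, with no bound on the slack. Each such schema is identified from
$O(w^4|\Sigma|^2|\Gamma|^2)$ signatures of size at most $2w$, and has a
characteristic graph of size $O(\theta\,w^5|\Sigma|^2|\Gamma|^2)$.
\end{theorem}
\begin{proof}
Every round but the last adds to $Z$ a letter that occurs in $G$, and each round
takes polynomial time. The definition returned for $t$ accepts $W_t$. This
proves the first sentence.

Fix a total $S\in\So$ and a type $t$. Write $D=S(t)$ as in~\eqref{eq:nf}, and
put $m=\|D\|$. We first analyze the \emph{ideal run}, in which $W$ is the set of
all bags over $X_S$ and $W_t=\Bags_{X_S}(D)$.

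\emph{Each $D_Z$ agrees with $D$ on all bags over $Z$, and $\|D_Z\|\le m$.} If
$V=\emptyset$, then $D$ rejects all bags over $Z$. In particular $p\ge1$, so
$\|D_Z\|=2\le m$. Suppose that $V\ne\emptyset$, and let $z\in Z$. If $\chi$
holds for $z$, adding $z$ to a bag preserves acceptance, so $z\in F$. If $\chi$
fails for $z$, start from a bag of size $p$ in $V$ and add copies of $z$ one at
a time. After at most $p+q+1$ additions the bag is rejected. This yields a
\emph{blocking pair} $x,\ x+z$ of bags of size at most $2m$, which shows that
$z\notin F$. Hence $F=[\chi]_Z$, and $\recover$ finds the profile of $D$ over
$Z$. Lemma~\ref{lem:can} gives the assertion.

It follows that every counterexample contains a new letter. By
Lemma~\ref{lem:small}, applied to $D$ and $D_Z$, and by minimality, every
counterexample has size at most $2m$.

\emph{There are $O(m|\Sigma||\Gamma|)$ rounds.} A counterexample to $\bot^1$ is
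accepted by $D$, so $V$ can be empty only in the first round. When
$V\ne\emptyset$, the following sets determine $D_Z$ up to the order of its
guards:
\begin{itemize}
\item for each mandatory or starred guard $\gamma$ of $D$, the set of atoms
  $\alpha$ with $[\alpha]_Z\subseteq[\gamma]_Z$;
\item for each optional guard $\psi_j$, the set of atoms $\alpha$ with
  $[\alpha]_Z\subseteq[\psi_j\vee\chi]_Z$;
\item the set of indices $j$ with $[\psi_j]_Z\subseteq[\chi]_Z$.
\end{itemize}
Each of these sets can only shrink as $Z$ grows, and their total size is at most
$m|\Sigma||\Gamma|+m$. The definitions of consecutive rounds differ on the
counterexample found between them, so some set shrinks strictly. This proves the
bound, and shows that $|Z|=O(m^2|\Sigma||\Gamma|)$ throughout.

The ideal run ends with a definition that agrees with $D$ on all bags over
$X_S$. By Lemma~\ref{lem:inhabited} it does not come from step 1, so it is
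allowed in $\So$ by Lemma~\ref{lem:can}. By Proposition~\ref{prop:global}(b),
the definitions obtained for all types form a schema equivalent to $S$.

\emph{A small graph forces the ideal run.} In each round of the ideal run,
select the counterexample if there is one. If $V\ne\emptyset$, also select a
blocking pair for each $z\in Z\setminus F$, and a bag of $V$ of size at most $m$
attaining each value requested by $\recover$. This gives
$O(m^4|\Sigma|^2|\Gamma|^2)$ bags of size at most $2m$. Realize each selected
bag $x$ by attaching a node to a disjoint union of $|x|$ graphs of size at most
$\theta$. By totality the result is in $L(S)$. Let $G_S$ be the disjoint union
of these graphs over all types. It has the stated size.

On an input $G_S\uplus G'$ with $G'\in L(S)$, the set $W$ consists of bags over
$X_S$ and contains all selected bags, and $W_t=W\cap\Bags_{X_S}(D)$. Suppose that
a round starts with the same $Z$ as in the ideal run. If the ideal $V$ is empty,
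so is the actual one. Otherwise the actual $V$ contains the bag selected for
$\mino(Z)$. The blocking pairs then give the same $F$, and the extremal bags
give the same answers to $\recover$. So $D_Z$ is the same. If the ideal run has
a counterexample, it lies in $W$ and is the least one there too; if it has none,
neither has the actual run. By induction the two runs coincide.
\end{proof}

\section{Limits of inference}\label{sec:limits}
Our lower bounds on data use Angluin's tell-tale argument~\cite{Ang80}. They
assume neither soundness nor any bound on running time.

Let $S$ and $S'$ differ only in the definition of a type $r$ that occurs in no
guard. Suppose that every node with type $r$ under $S'$ also has it under $S$.
Call a node \emph{separating} if it has type $r$ under $S$ but not under $S'$.

\begin{lemma}\label{lem:tell}
Suppose that separating nodes have no type other than $r$, and that some graph
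of $L(S)$ has a separating node. If a learner has characteristic graphs $G_S$
and $G_{S'}$ for $S$ and $S'$, then $G_S$ has a separating node.
\end{lemma}
\begin{proof}
The two maximal typings of a graph differ exactly at separating nodes, and these
have no type under $S'$. So $L(S')$ consists of the graphs of $L(S)$ without
separating nodes, and $L(S')\subsetneq L(S)$. If $G_S$ had no separating node,
the output on $G_S\uplus G_{S'}$ would be equivalent to both $S$ and $S'$.
\end{proof}

Full ShEx~\cite{SBL15} can also apply operators to whole definitions. The
\emph{choice} $D\mid D'$ accepts the bags accepted by $D$ or by $D'$. The
\emph{repeated group} $(D)^*$ accepts all finite sums of bags accepted by $D$. A
comma-separated list accepts the sums of one bag from each item. The semantics
of Section~\ref{sec:basics} and Lemma~\ref{lem:tell} apply to these extensions
unchanged.

\begin{theorem}\label{thm:lower}
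Let $k\ge1$.
\begin{enumerate}
\item[(i)] There is a shape graph with $2k+2$ types, $k+1$ labels, thickness
  $O(k)$, and $\tau=2^k+1$ typesets whose characteristic graphs have at least
  $\tau-1$ nodes, for every learner that is complete for $\Sz$.
\item[(ii)] No learner is complete for $\So$ with unbounded slack, even with one
  label and two types.
\item[(iii)] Extend $\Sz$ by either choice or repeated groups, allowing atoms to
  recur. The extended class contains a schema with $O(k)$ atoms and $\tau=2$
  whose characteristic graphs have at least $2^k$ nodes, for every learner that
  is complete for that class.
\end{enumerate}
\end{theorem}
\begin{proof}
All schemas below contain $o\to\varepsilon$, so the nodes of type $o$ are the
sinks.

(i) Take labels $a,b_1,\dots,b_k$ and types $r$, $o$, and $t_{i,c}$ for
$1\le i\le k$ and $c\in\{0,1\}$. The definition of $t_{i,c}$ gives $b_i\dbl o$
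the interval $[c;c]$ and every other $b_j\dbl o$ the interval $?$. For
$v\in\{0,1\}^k$, a \emph{$v$-node} has one $b_i$-edge to a sink for each $i$
with $v_i=1$, and no other edges. The nodes of type $t_{i,c}$ are exactly the
$v$-nodes with $v_i=c$.

In $S$, the definition of $r$ stars all atoms $a\dbl t_{i,c}$. The typesets of
$S$ are those of the $v$-nodes, one for each $v$, and $\{r\}$. Each occurs in a
graph of size $O(k)$. In $S_v$, the definition of $r$ stars only the atoms
$a\dbl t_{i,1-v_i}$ for $1\le i\le k$. A $u$-node has one of the types
$t_{i,1-v_i}$ if and only if $u\ne v$. So the nodes separating $S$ from $S_v$
are the nodes of type $r$ with an $a$-edge to a $v$-node, and they have no other
type. By Lemma~\ref{lem:tell}, $G_S$ contains a $v$-node for every $v$.

(ii) Compare $r\to(a\dbl o)^*$ with $r\to(a\dbl o)^{[0;j]}$. Separating nodes
have more than $j$ edges. By Lemma~\ref{lem:tell}, a characteristic graph for
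the first schema contains such a node for every $j$. This is impossible in a
finite graph.

(iii) Take types $r,o$, and let
$P=(a\dbl o)^1,(b_1\dbl o)^?,\dots,(b_k\dbl o)^?$. For $v\in\{0,1\}^k$, obtain
$P_{v,i}$ from $P$ by giving $b_i\dbl o$ the interval $[1-v_i;1-v_i]$. For
choice, compare
\[
r\to P\qquad\text{with}\qquad r\to P_{v,1}\mid\dots\mid P_{v,k}.
\]
For repeated groups, compare
\[
r\to(P)^*\qquad\text{with}\qquad
r\to(P_{v,1})^*,\dots,(P_{v,k})^*,\ (P,P)^*,\ (P,P,P)^*.
\]
In the second comparison the number of $a$-edges is the number of copies of $P$
used. Every integer greater than $1$ is a sum of twos and threes, so the two
sides can differ only at nodes with one $a$-edge. In both comparisons,
therefore, a node is separating exactly when it has one $a$-edge, one $b_i$-edge
for each $i$ with $v_i=1$, and no others, all leading to sinks. The schemas on
the left have two typesets. By Lemma~\ref{lem:tell}, their characteristic graphs
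contain such a node for every $v$.
\end{proof}

By (i), the factor $\tau$ in Theorem~\ref{thm:main} cannot be replaced by
$\tau^{1-\epsilon}$, whatever polynomial in the size of the schema multiplies
it. If we add the type $\mathsf{Any}$ to the same schema, its thickness remains
$O(k)$, and Theorem~\ref{thm:total} gives it a characteristic graph of size
polynomial in $k$. Restricting attention to total schemas thus gives an
exponential saving.

Finally we show why part (iii) of Theorem~\ref{thm:main} fixes the vocabulary.

\begin{theorem}\label{thm:np}
Unless $\mathrm{P}=\mathrm{NP}$, no learner that returns shape graphs and is
sound for $\Sz$ runs in time polynomial in $|G|+|\Sigma|+|\Gamma|$.
\end{theorem}
\begin{proof}
We reduce from the NP-complete problem \textsc{Exact Cover}~\cite{Karp72}: given
sets $C_1,\dots,C_m$ with union $\{1,\dots,k\}$, decide whether some of them
partition the union. Take labels $a,b_1,\dots,b_k$ and types
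$r,u,o,s_1,\dots,s_m$. The typed graph $G$ has a sink that carries all types.
For each $i\le k$ it also has
\begin{itemize}
\item two nodes $e_i,e_i'$, each with one $b_i$-edge to the sink, typed
  $\{s_j\mid i\in C_j\}$;
\item a node with one $a$-edge to $e_i$, typed $\{r,u\}$;
\item a node with $a$-edges to $e_i$ and $e_i'$, typed $\{u\}$.
\end{itemize}

Suppose that $\{C_j\mid j\in J\}$ is an exact cover. Define $o$ by
$\varepsilon$, and $s_j$ by the atoms $(b_i\dbl o)^?$ for $i\in C_j$. Define $u$
by the atoms $(a\dbl s_j)^*$ for all $j$, and $r$ by the atoms $(a\dbl s_j)^?$
for $j\in J$. All these definitions accept the empty bag, and exactly one atom
of $r$ matches an edge to $e_i$ or $e_i'$. So the maximal typing of $G$ is the
given one.

Conversely, suppose that $G\in L(S)$ with $S\in\Sz$. The sink has type $r$, so
$S(r)$ has no mandatory atom. For each $i$, $S(r)$ accepts one copy of the
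letter $(a,\{s_j\mid i\in C_j\})$ and rejects two copies. Hence exactly one of
the atoms $a\dbl s_j$ with $i\in C_j$ has a nonzero interval in $S(r)$. The sets
$C_j$ whose atoms have nonzero intervals form an exact cover.

To decide the instance, run the learner on $G$ within its polynomial time bound.
Accept if it returns a shape graph $S$ with $G\in L(S)$.
\end{proof}

\section{Related work}\label{sec:related}
The closest work is that of Groz, Lemay, Staworko, and Wieczorek~\cite{GLSW21}.
The learning framework, the notion of typeset, the use of minimal and maximal
occurrences, and the aim of returning a canonical schema are theirs.
Theorems~\ref{thm:can} and~\ref{thm:main} extend their Theorems~5.4 and~6.1, with
a different canonical form and with proofs that do not depend on theirs. They
attribute the exponential size of characteristic graphs to the size of
counterexamples to containment. Theorem~\ref{thm:lower}(i) exhibits another
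cause, which applies even when every typeset has a witness of linear size. A
later paper by the same authors~\cite{GLSW22} identifies obstacles to the
feasible inference of shape graphs and gives algorithms for schemas of practical
interest.

The maximal-typing semantics and the complexity of validation are treated by
Staworko et al.~\cite{SBL15}. Staworko and Wieczorek~\cite{SW19} prove
exponential bounds on counterexamples to the containment of shape graphs, and
bound their out-degree by pumping. Lemma~\ref{lem:small} is in the same spirit.
Proposition~\ref{prop:model} differs in giving a bound linear in the number of
typesets that actually exist.

For XML, Bex et al.~\cite{BGNV10} learn deterministic regular expressions in
which each symbol occurs a bounded number of times. Ciucanu and
Staworko~\cite{CS13} learn unordered schemas with disjunction. Their expressions
use each symbol once, so a child matches at most one position, whereas our
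guards may overlap freely. They also allow multiplicities inside a disjunction,
so the two classes are incomparable. Gortworst et al.~\cite{GOOT26} study how to
fit a SHACL shape to positive and negative nodes, given a recursive catalogue of
shapes. Their shapes have no counting, and the catalogue is an input to their
problem.

Several techniques used here come from learning theory. Lemma~\ref{lem:CH} is
due to Chakrabarty and Huang~\cite{CH12}. Lemma~\ref{lem:tell} is an instance of
Angluin's argument~\cite{Ang80}, and Theorem~\ref{thm:lower}(ii) is the
classical limit argument of Gold~\cite{Gold67}. Bounding the size of
characteristic samples follows de la Higuera~\cite{dlH97}, and a thickness
parameter is used in the same way for context-free grammars~\cite{Yos08}. The
idea of storing the answers to a query algorithm, including least
counterexamples, in a sample is that of Goldman and Mathias~\cite{GM96}. The
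bound on the number of rounds in Theorem~\ref{thm:total} adapts the elimination
method of Valiant~\cite{Val84}.

\section{Conclusions and future work}\label{sec:concl}
Polynomial-time inference from typed graphs extends from shape graphs to schemas
with positive Boolean guards and counting of bounded slack. The amount of data
needed is linear in the number of typesets, up to a polynomial factor, and this
is optimal in the worst case. For total disjunctive schemas, polynomially many
neighborhoods suffice and the slack may be unbounded.

We have not optimized the polynomial factors. We also leave open whether
Theorem~\ref{thm:total} extends to guards with conjunction, and whether similar
bounds hold with inverse edges or stratified negation. Our proofs use both the
locality of attaching a node and the monotonicity of guards, and these features
break one or the other.

\end{document}
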